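# Limits of Robinson regularity for convexlike parametric weak vector equilibrium problems with a fixed feasible set

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robinson metric regularity; gap function; parametric weak vector equilibrium problem; Hölder error bound; Asplund space

**Abstract.** We study the error bound $d(x,S(p))\le\mu\,g(p,x)^\theta$, uniform in the parameter, for convexlike weak vector equilibrium problems with a fixed feasible set. Here $S$ is the solution mapping and $g$ is the scalar gap function. The hypotheses of the sensitivity theorem of Li and Li imply the bound with $\theta=1$. For $\theta=1$ and uniformly $C^1$ data in Asplund spaces, we prove a sharp lower bound on $\mu$, valid unless $S$ is locally constant. Consequently, for smooth convex problems with a fixed feasible set, their theorem applies only to locally constant solution mappings. For convexlike vector optimization with $m$ criteria, under Lipschitz conditions on the data, every order $\theta>\max\{1/2,1-1/m\}$ forces local constancy. This threshold cannot be lowered: a self-affine curve yields examples of every order below $1-1/m$, with linear objectives, a nonconvex compact feasible set and convex images. Every non-Asplund space contains a similar example of order one, with a closed bounded feasible set.

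## 1. Introduction

Let $X$ and $Z\ne\{0\}$ be real Banach spaces, $\Lambda$ a normed space, and $C\subset Z$ a closed convex pointed cone with nonempty interior. Let $K\subset X$ be closed, and let $f:X\times X\times\Lambda\to Z$ satisfy $f(x,x,p)=0$ for $x\in K$. This paper concerns the parametric weak vector equilibrium problem (PWVEP) with solution mapping
$$S(p):=\{x\in K\mid f(x,y,p)\notin-\operatorname{int}C,\ \forall y\in K\}.$$
When $f(x,y,p)=\varphi(y,p)-\varphi(x,p)$, it is a vector optimization problem (VOP). Fix $\hat x\in S(\hat p)$. We call $S$ *locally constant* at $(\hat p,\hat x)$ if, for some neighborhood $U$ of $\hat x$, the set $S(p)\cap U$ is independent of $p$ near $\hat p$. Otherwise we say that $S$ *moves* at $(\hat p,\hat x)$.

Li and Li [11] computed the contingent derivative of $S$ in finite dimensions, allowing also $K$ to depend on $p$. For $x\in K$, put $G(p,x):=f(x,K,p)$, and let $V(p,x)$ be the set of weakly minimal points of $G(p,x)$. Two of their assumptions are the Robinson metric regularity
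$$d(x,S(p))\le\mu\,d(0,V(p,x))\quad\text{whenever } d(0,V(p,x))<\gamma, \tag{1}$$
and a minicompleteness condition taken from [10]. In the form needed for [11, Proposition 3.5], the latter reads
$$G(p,x)\subset V(p,x)+\tilde C \tag{2}$$
for a closed convex cone $\tilde C\subset\operatorname{int}C\cup\{0\}$. We consider both conditions for $p$ near $\hat p$ and $x\in K$ near $\hat x$. In finite dimensions and under (2), condition (1) is equivalent to the case $\theta=1$ of
$$d(x,S(p))\le\mu\,g(p,x)^\theta\quad\text{for all $p$ near $\hat p$ and all $x\in K$ near $\hat x$}, \tag{$R_\theta$}$$
where $0<\theta\le1$ and $g$ is the scalar gap function of Definition 3.1.

Bounds of this type are a standard tool in sensitivity analysis. Criteria for Robinson regularity appear in [6,8], and derivative calculus under metric subregularity appears in [7]. Bednarczuk [2] derived Hölder stability of efficient solutions from growth conditions. Liu, Ng and Yang [12] and Han [9] characterized linear error bounds for a scalar merit function of an unperturbed VOP, and Han used them to compute the tangent cone of the solution set. Bao and Cao [1] obtained second-order derivatives of efficient solution mappings from a bound resembling (1). In the scalar case it is classical that small smooth perturbations do not displace a sharp minimizer [14]; see also [3,4].

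Li and Li show by an example that (1) cannot be omitted from their theorem. One may still try to extend the theorem by keeping $(R_1)$ and dropping other hypotheses, by passing to $(R_\theta)$, or by working in Banach spaces. For this one needs to know which bounds $(R_\theta)$ are compatible with a solution mapping that moves. We are not aware of an earlier answer for vector problems. Assuming that the sets $f(x,K,p)+C$ are convex, and under the smoothness conditions of Section 3, we prove the following.

* If $X$ or $Z$ is Asplund and $S$ moves, then $(R_1)$ requires $\mu\delta\ge1$, where $\delta$ is an explicit first-order quantity. This is sharp. One has $\delta=0$ for smooth VOPs and for the smooth convex problems with fixed $K$ covered by [11, Theorem 3.1].
* For VOPs with $m$ criteria, the supremum of the orders $\theta$ compatible with a moving $S$ is exactly
$$\theta_m:=\max\{1/2,\ 1-1/m\}.$$
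* A Banach space is Asplund if and only if $(R_1)$ forces local constancy for all smooth convexlike VOPs on it, with arbitrary $Z$.

In Section 2, we prove two constancy theorems for multifunctions. In Section 3, we apply them to the PWVEP. In Section 4, we construct the examples. The two main examples have linear objectives and convex images, but nonconvex feasible sets.

## 2. Two constancy theorems for multifunctions

Let $F:[0,1]\rightrightarrows X$, let $U\subset X$ be open, and put $\mathcal G:=\{(t,x)\mid x\in F(t)\cap U\}$. In this section we assume:

**(F1)** $\mathcal G$ is closed in $[0,1]\times U$.

**(F2)** There is a function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$ such that $d(x,F(t'))\le\omega(|t-t'|)$ for all $(t,x)\in\mathcal G$ and $t'\in[0,1]$.

Closed balls are denoted by $\mathbb B_a(x)$. We use the fact that a Banach space is Asplund if and only if each of its separable subspaces has a separable dual [13].

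**Definition 2.1.** A *departure* of size $a>0$ is a triple $(x,[t,t'],a)$ such that
$$x\in F(t),\qquad d(x,F(t'))\ge a,\qquad \mathbb B_a(x)\subset U.$$
Its *base point* is $(t,x)$.

By (F1), a departure exists whenever $F(0)\cap U\not\subset F(1)$.

**Lemma 2.1.** *Let $(x,I,a)$ be a departure and $h>0$. To each $b\ge0$ with $b+2h<a$ one can assign a departure $(s_b,J_b,h)$, called the child of level $b$, such that*
$$J_b\subset I,\qquad \mathbb B_h(s_b)\subset\mathbb B_{b+2h}(x).$$
*If $b'>b+2h$ is another level, then $J_b\cap J_{b'}=\emptyset$ and*
$$d(u,F(\sigma))\ge b'-b-2h,\qquad\forall u\in\mathbb B_h(s_b),\ \sigma\in J_{b'}. \tag{3}$$

**Proof.** Put $\rho(\sigma):=\min\{a,d(x,F(\sigma))\}$. If $\rho(\sigma)<a$, then almost nearest points of $F(\sigma)$ to $x$ belong to $U$. Hence (F2) gives $\rho(\sigma')\le\rho(\sigma)+\omega(|\sigma-\sigma'|)$. This inequality is trivial if $\rho(\sigma)=a$. Thus $\rho$ is continuous, and it equals $0$ and $a$ at the left and right ends of $I$.

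For $0\le b<a$, let $\tau(b)$ be the last point of $I$ at which $\rho\le b$. Then $\rho(\tau(b))=b$, the function $\tau$ is strictly increasing, and $\rho\ge b$ on the part of $I$ to the right of $\tau(b)$.

Set $J_b:=[\tau(b),\tau(b+2h)]$, and choose $s_b\in F(\tau(b))$ with $\|s_b-x\|\le b+h$. Then $d(s_b,F(\tau(b+2h)))\ge h$, and the stated inclusions and disjointness hold. Finally, (3) follows from $d(x,F(\sigma))\ge b'$ and $\|u-x\|\le b+2h$. □

**Theorem 2.1.** *Let $E$ be an Asplund space, $A:X\to E$ a bounded linear operator, and $0\le\kappa<1$. Suppose that a mapping $\xi:\mathcal G\to E^*$ satisfies*
$$d(x,F(t'))\le\langle\xi(t',x')-\xi(t,x),A(x-x')\rangle+\kappa\|x-x'\| \tag{4}$$
*for all $(t,x),(t',x')\in\mathcal G$. Then $F(0)\cap U\subset F(1)$.*

**Proof.** Suppose that a departure exists. Choose $0<\eta<1/4$ with
$$\kappa':=\frac{1/2-2\eta}{1/2+4\eta}>\kappa.$$
Build a binary tree by giving each departure of size $a$ the two children of size $\eta a$ and levels $0$ and $a/2$. Along a branch, the intervals and balls are nested and the sizes tend to zero. The base points therefore converge, and their limit belongs to $\mathcal G$ by (F1).

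Let $(t,x)$ and $(t',x')$ be the limits of two branches that split at a departure of size $a$, the first passing through level $0$. Lemma 2.1 gives
$$d(x,F(t'))\ge(1/2-2\eta)a,\qquad 0<\|x-x'\|\le(1/2+4\eta)a.$$
Let $Y$ be the closed linear span of the images under $A$ of the countably many centers in the tree. It is separable and contains $Ax$ and $Ax'$. By (4),
$$\|A\|\,\big\|(\xi(t',x')-\xi(t,x))|_Y\big\|\ge\kappa'-\kappa>0.$$
There are uncountably many branches, so $Y^*$ is not separable. This contradicts the Asplund property. □

The second theorem uses a tree whose limit set has dimension close to one, and compares it with the dimension of the range of $\xi$.

**Theorem 2.2.** *Let $k\ge0$ be an integer, and let $0\le\alpha<1$ with $k\alpha<1$. Suppose that a bounded mapping $\xi:\mathcal G\to\mathbb R^k$ and a constant $L>0$ satisfy*
$$d(x,F(t'))^{1+\alpha}\le L\big(\|\xi(t,x)-\xi(t',x')\|+|t-t'|\big)\|x-x'\| \tag{5}$$
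*for all $(t,x),(t',x')\in\mathcal G$. Then $F(0)\cap U\subset F(1)$.*

**Proof.** Suppose that there is a departure of size $a_0$. Choose an integer $n$ with
$$n>(8n)^\alpha\quad\text{and}\quad n>(8n)^{k\alpha}.$$
Given a departure $(x,I,a)$, form its $2n$ children of size $h=a/(8n)$ and levels $4ih$, $0\le i<2n$. Their intervals are disjoint, so we can retain $n$ children whose intervals have length at most $|I|/n$. Iterating, we obtain in generation $l$ exactly $n^l$ departures, of size $a_l=a_0(8n)^{-l}$ and with intervals of length at most $n^{-l}$.

Take two distinct departures of the same generation, and let their last common ancestor be in generation $l$. Their base points, in a suitable order, satisfy
$$d(x,F(t'))\ge2a_{l+1},\qquad\|x-x'\|\le2a_l,\qquad|t-t'|\le n^{-l}.$$
Hence (5) yields
$$\|\xi(t,x)-\xi(t',x')\|+n^{-l}\ge2c(8n)^{-\alpha l},$$
with $c>0$ independent of $l$. Choose $l_0$ such that $n^{-l}\le c(8n)^{-\alpha l}$ for all $l\ge l_0$.

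Fix one departure of generation $l_0$. Its descendants in generation $j>l_0$ give $n^{j-l_0}$ values of $\xi$ with mutual distances at least $c(8n)^{-\alpha j}$. A fixed bounded subset of $\mathbb R^k$ contains only $O((8n)^{k\alpha j})$ such points. Letting $j\to\infty$ gives a contradiction. □

## 3. Robinson regularity of the solution mapping for the PWVEP

Fix $e\in\operatorname{int}C$, and put
$$\Delta:=\{\lambda\in Z^*\mid \lambda\ge0\text{ on }C,\ \langle\lambda,e\rangle=1\},\qquad |z|_e:=\max_{\lambda\in\Delta}|\langle\lambda,z\rangle|.$$
The set $\Delta$ is nonempty, bounded and weak\* compact. A point $z$ belongs to $C$, respectively to $\operatorname{int}C$, exactly when $\min_{\lambda\in\Delta}\langle\lambda,z\rangle$ is nonnegative, respectively positive.

**Definition 3.1.** The *scalar gap function* of the PWVEP is
$$g(p,x):=\sup_{y\in K}\min_{\lambda\in\Delta}\langle\lambda,-f(x,y,p)\rangle,\qquad x\in K.$$

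Since $f(x,x,p)=0$, we have $g\ge0$ and $S(p)=\{x\in K\mid g(p,x)=0\}$. Throughout this section we assume:

**(H1)** The problem is convexlike: $f(x,K,p)+C$ is convex for $x\in K$ and $p$ near $\hat p$.

**(H2)** The mappings $(p,x)\mapsto f(x,y,p)$, $y\in K$, are Lipschitz with a common constant on a common neighborhood of $(\hat p,\hat x)$.

We use linear scalarization in the usual way (compare [5]). For $p$ near $\hat p$ and $x\in S(p)$, separating $f(x,K,p)+C$ from $-\operatorname{int}C$ gives a *multiplier* $\lambda\in\Delta$, that is,
$$\langle\lambda,f(x,y,p)\rangle\ge0,\qquad\forall y\in K. \tag{6}$$
We choose one multiplier for each such $(p,x)$. No continuity of this choice is needed.

**Proposition 3.1.**

(i) *If (2) holds with a finite-dimensional cone $\tilde C$, then (1) and $(R_1)$ are equivalent, up to changing constants and neighborhoods.*

(ii) *Suppose that $(R_\theta)$ holds, and let $P$ and $U$ be sufficiently small open balls about $\hat p$ and $\hat x$. For any $p_0,p_1\in P$, the mapping $F(t):=S((1-t)p_0+tp_1)$ satisfies* (F1) *and* (F2).

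**Proof.** By (H2) and $g(\hat p,\hat x)=0$, the function $g$ is finite and Lipschitz near $(\hat p,\hat x)$.

(i) Let $z\in V(p,x)$ and $y\in K$. Since $z-f(x,y,p)\notin\operatorname{int}C$, some $\lambda\in\Delta$ satisfies $\langle\lambda,-f(x,y,p)\rangle\le-\langle\lambda,z\rangle$. Hence $g(p,x)\le|z|_e$.

Conversely, $0\in G(p,x)$, so (2) provides $z\in V(p,x)$ with $-z\in\tilde C$. Compactness of the unit sphere of $\tilde C$ gives a constant $c>0$, independent of $(p,x)$, with
$$c\|z\|\le\min_{\lambda\in\Delta}\langle\lambda,-z\rangle\le g(p,x).$$
Thus $g$ and $d(0,V)$ are bounded by constant multiples of each other. In particular, $d(0,V)<\gamma$ near $(\hat p,\hat x)$.

(ii) Continuity of $g$ gives (F1). If $x\in S(p)\cap U$ and $L$ is a Lipschitz constant of $g$, then $d(x,S(p'))\le\mu(L\|p-p'\|)^\theta$ for $p,p'\in P$. This gives (F2). □

For the linear bound we need one more condition.

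**(H3)** The mapping $f$ is continuously Fréchet differentiable, and $\nabla_xf(x,y,p)\to\nabla_xf(\hat x,y,\hat p)$ uniformly in $y\in K$ as $(p,x)\to(\hat p,\hat x)$.

Both (H2) and (H3) are automatic when $f$ is $C^1$ and $K$ is compact. Define
$$K_r:=\{y\in K\mid f(\hat x,y,\hat p)\in re-C\},\qquad
\delta:=\inf_{r>0}\sup_{y\in K_r}\|\nabla_xf(\hat x,y,\hat p)-\nabla_xf(\hat x,\hat x,\hat p)\|_e,$$
where $\|\cdot\|_e$ is the operator norm from $X$ to $(Z,|\cdot|_e)$.

**Theorem 3.1.** *Assume* (H1)–(H3), *and let $X$ or $Z$ be Asplund. If $(R_1)$ holds with constant $\mu$ and $S$ moves at $(\hat p,\hat x)$, then*
$$\mu\delta\ge1.$$
*In particular, for a VOP satisfying these assumptions, $(R_1)$ implies that $S$ is locally constant.*

**Proof.** Suppose that $\mu\delta<1$, and choose $\varepsilon>0$ with $\kappa:=\mu(\delta+2\varepsilon)<1$. Put $A:=-\nabla_xf(\hat x,\hat x,\hat p)$. There are $r>0$ and small open balls $P,U$ such that, for $p\in P$ and $u\in U$,
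$$\begin{aligned}
\|\nabla_xf(u,y,p)+A\|_e&\le\delta+\varepsilon&&(y\in K_r),\\
\|\nabla_xf(u,y,p)+A\|_e&\le\varepsilon&&(y\in U),\\
|f(u,y,p)-f(\hat x,y,\hat p)|_e&\le r&&(y\in K).
\end{aligned}$$

Let $p,p'\in P$, and let $x\in S(p)\cap U$ and $x'\in S(p')\cap U$ have multipliers $\lambda$ and $\lambda'$. The supremum defining $g(p',x)$ may be restricted to those $y$ with $f(x,y,p')\in-C$. By the third estimate, they belong to $K_r$. For such $y$, (6) and the mean value theorem give
$$\langle\lambda',-f(x,y,p')\rangle\le\langle\lambda',f(x',y,p')-f(x,y,p')\rangle\le\langle\lambda',A(x-x')\rangle+(\delta+\varepsilon)\|x-x'\|.$$
Similarly, the second estimate gives
$$0\le\langle\lambda,f(x,x',p)-f(x',x',p)\rangle\le-\langle\lambda,A(x-x')\rangle+\varepsilon\|x-x'\|.$$
Adding these inequalities and using $(R_1)$, we obtain
$$d(x,S(p'))\le\mu\langle\lambda'-\lambda,A(x-x')\rangle+\kappa\|x-x'\|.$$

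Apply Theorem 2.1 to the mapping $F$ of Proposition 3.1(ii). If $Z$ is Asplund, use $E=Z$, the operator $A$, and $\xi=\mu\lambda$. If $X$ is Asplund, use $E=X$, the identity operator, and $\xi=\mu A^*\lambda$. It follows that $S(p_0)\cap U\subset S(p_1)$ for all $p_0,p_1\in P$, so $S$ is locally constant.

For a VOP, $\nabla_xf$ is independent of $y$, and therefore $\delta=0$. □

Let $T(K,\hat x)$ denote the contingent cone. When $K$ is fixed, conditions (5) and (12) of [11], taken at $\bar y=\hat x$, imply
$$\nabla_yf(\hat x,\hat x,\hat p)u\notin-C,\qquad\forall u\in T(K,\hat x)\setminus\{0\}. \tag{7}$$

**Corollary 3.1.** *Let $X$ and $Z$ be finite dimensional, $K$ compact and convex, and $f$ of class $C^1$ with each $f(x,\cdot,p)$ $C$-convex on $K$. Suppose that (1), (2) and (7) hold, as they do under the hypotheses of* [11, Theorem 3.1]. *Then $S$ is locally constant at $(\hat p,\hat x)$.*

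**Proof.** Conditions (H1)–(H3) hold, and Proposition 3.1(i) gives $(R_1)$. If $y\in K$ and $f(\hat x,y,\hat p)\in-C$, then convexity gives $f(\hat x,\hat x+t(y-\hat x),\hat p)\in-C$ for $0\le t\le1$. Differentiating at $t=0$ and using (7), we get $y=\hat x$. Thus the compact sets $K_r$ decrease to $\{\hat x\}$ as $r\downarrow0$. Hence $\delta=0$, and Theorem 3.1 applies. □

For VOPs with finitely many criteria, a weaker bound already forces constancy. We replace (H3) by the following condition, which holds, for example, when $\varphi$ is $C^2$.

**(H4)** There is $L>0$ such that $\|f(x,y,p)-f(x,y,p')\|\le L\|p-p'\|\|x-y\|$ for $x,y\in K$ near $\hat x$ and $p,p'$ near $\hat p$.

**Theorem 3.2.** *Consider a VOP on any Banach space $X$, with $\dim Z=m<\infty$, satisfying* (H1), (H2) *and* (H4). *If $(R_\theta)$ holds for some $\theta>\theta_m=\max\{1/2,1-1/m\}$, then $S$ is locally constant at $(\hat p,\hat x)$.*

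**Proof.** Let $(p,x)$ and $(p',x')$ be points of $\operatorname{gph}S$ near $(\hat p,\hat x)$, with multipliers $\lambda$ and $\lambda'$. The point $x'$ minimizes $\langle\lambda',\varphi(\cdot,p')\rangle$ on $K$, so $g(p',x)\le\langle\lambda',f(x',x,p')\rangle$. Also $\langle\lambda,f(x',x,p)\rangle\le0$. Therefore
$$\begin{aligned}
g(p',x)&\le\langle\lambda'-\lambda,f(x',x,p')\rangle+\langle\lambda,f(x',x,p')-f(x',x,p)\rangle\\
&\le L'\big(\|\lambda-\lambda'\|+\|p-p'\|\big)\|x-x'\|
\end{aligned}$$
for a constant $L'$, by (H2), the identity $f(x,x,p')=0$, and (H4).

Together with $(R_\theta)$, this gives (5) along segments of parameters, with $\alpha=1/\theta-1$. The multipliers lie in a bounded subset of an affine space of dimension $k=m-1$. The assumption $\theta>\theta_m$ says that $\alpha<1$ and $k\alpha<1$. Proposition 3.1(ii) and Theorem 2.2 finish the proof. □

## 4. Sharpness of the bounds

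We first turn a geometric configuration into a VOP, and then construct two such configurations. Products of spaces carry the maximum norm.

**Definition 4.1.** Let $E$ be a Banach space and $q\ge1$. A *$q$-configuration* consists of a closed bounded set $\Gamma\subset\mathbb R\times E$, with points $s=(z_s,v_s)$, a bounded family $(\ell_s)_{s\in\Gamma}$ in $E^*$, and a function $\tau:\Gamma\to[0,1]$ taking the value $1/2$. We require that, for some $c,L>0$:

(a) for all $x,s\in\Gamma$,
$$\beta(x,s):=z_x-z_s-\langle\ell_s,v_x-v_s\rangle\ge c|\tau(x)-\tau(s)|^q;$$

(b) whenever $x\in\Gamma$ and $\tau(x)<p<1$, some $s\in\Gamma$ satisfies $\tau(s)\ge p$ and $\|x-s\|\le L(p-\tau(x))$.

**Proposition 4.1.** *A $q$-configuration gives a VOP with $X=\mathbb R\times E\times\mathbb R^2$, $Z=\mathbb R\times E$, $\Lambda=\mathbb R$, a closed bounded feasible set $K$, and objective*
$$\varphi((z,v,w,\iota),p)=(z-pw,v).$$
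*All the sets $\varphi(K,p)$ are convex. There is a point $(\hat p,\hat x)$ at which* (H1)–(H4), *condition (2) with $\tilde C=\mathbb R_+e$, and $(R_{1/q})$ hold, and at which $S$ moves. If $\dim E=m-1$, the cone $C$ can be chosen linearly isomorphic to $\mathbb R^m_+$.*

**Proof.** Let $Q\subset E^*$ be a closed ball about $0$, of positive radius, containing every $-\ell_s$. In finite dimensions, take instead a simplex containing such a ball. Set
$$C:=\{(z,v)\mid z+\langle\ell,v\rangle\ge0,\ \forall\ell\in Q\},\qquad e:=(1,0).$$
This cone is closed, convex and pointed, and $e\in\operatorname{int}C$. It is simplicial when $Q$ is a simplex.

Define the convex Lipschitz function
$$\psi(v,w):=\sup_{s\in\Gamma}\{z_s+\langle\ell_s,v-v_s\rangle+\tau(s)w\}.$$
By (a), $\psi(v_x,0)=z_x$ for $x\in\Gamma$. Take a closed ball $B\subset E$ containing all $v_s$, and a number $M\ge\sup_{B\times[0,c]}\psi$. Put
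$$K':=\{(z,v,w)\mid v\in B,\ 0\le w\le c,\ \psi(v,w)\le z\le M\},$$
$$K:=(\Gamma\times\{0\}\times\{0\})\cup(K'\times\{1\}).$$
Since $\Gamma\times\{0\}\subset K'$, the image $\varphi(K,p)=\varphi(K'\times\{1\},p)$ is convex. Conditions (H1)–(H4) follow from this, the formula for $\varphi$, and the boundedness of $K$.

Identify $\Gamma$ with the first part of $K$. Let $x\in\Gamma$ and $0<p<1$. If $\tau(x)\ge p$, then every $y=(z,v,w,\iota)\in K$ satisfies
$$\langle(1,-\ell_x),f(x,y,p)\rangle\ge(\tau(x)-p)w\ge0.$$
As $(1,-\ell_x)\in\Delta$, it follows that $x\in S(p)$.

If $h:=p-\tau(x)>0$, take $w:=c(h/2)^{q-1}$ and $y:=(\psi(v_x,w),v_x,w,1)\in K$. Then $f(x,y,p)=-re$, where
$$r=\inf_{s\in\Gamma}\{\beta(x,s)+(p-\tau(s))w\}\ge\inf_{\sigma\in\mathbb R}\{c|\sigma|^q+(h-\sigma)w\}\ge hw/2.$$
The last inequality is clear for $\sigma\le h/2$, and follows from $c\sigma^q\ge\sigma w$ for $\sigma>h/2$. Thus $g(p,x)\ge c(h/2)^q>0$, and (b) gives
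$$d(x,S(p))\le Lh\le2Lc^{-1/q}g(p,x)^{1/q}.$$
Choose $\hat p=1/2$ and $\hat x\in\Gamma$ with $\tau(\hat x)=1/2$. All points of $K$ near $\hat x$ belong to $\Gamma$, so $(R_{1/q})$ holds. Since $\hat x\notin S(p)$ for $1/2<p<1$, the mapping $S$ moves.

It remains to check (2). Put $\Phi_p(v):=\min_{0\le w\le c}(\psi(v,w)-pw)$. The definition of $\psi$ gives
$$\Phi_p(v)-\Phi_p(v')+\min_{\ell\in Q}\langle\ell,v-v'\rangle\le0.$$
Hence each point $(\Phi_p(v),v)$, $v\in B$, is weakly minimal in $\varphi(K,p)$. Every point of $\varphi(K,p)$ is one of these plus a nonnegative multiple of $e$. This proves (2). □

The next construction is in the spirit of Whitney's example [16]. It gives a Lipschitz curve that, for $k\ge2$, can leave a supporting hyperplane faster than quadratically at every one of its points.

**Proposition 4.2.** *Let $k\ge1$ and $\alpha>1/k$. There are Lipschitz mappings $v:[0,1]\to\mathbb R^k$ and $z:[0,1]\to\mathbb R$ with $v_1(t)=t$, a bounded mapping $\ell:[0,1]\to\mathbb R^k$, and $c>0$ such that*
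$$\beta(t,t'):=z(t)-z(t')-\langle\ell(t'),v(t)-v(t')\rangle\ge c|t-t'|^{1+\alpha}$$
*for all $t,t'\in[0,1]$. Thus the curve $(z,v)$, with $\tau=t$, is a $(1+\alpha)$-configuration.*

**Proof.** We use the maximum norm for vectors and the sum norm for functionals. For an even integer $R\ge2$, put
$$N:=R^k,\qquad\eta:=\frac1{100k4^kR}.$$
Since $k\alpha>1$, we can choose $R$ so large that $\eta\ge N^{-\alpha}$. An interval of *rank $i$* is an interval $[jR^{-i},(j+1)R^{-i}]\subset[0,1]$ with $j$ an integer. Write $I_j:=[j/N,(j+1)/N]$ for those of rank $k$.

*Step 1: the mapping $v$.* For $1\le i\le k$, let $P_i(t):=d(t,2R^{1-i}\mathbb Z)$, and write $P=(P_1,\dots,P_k)$. The function $P_i$ has constant slope $1$ or $-1$ on each interval of rank $i-1$. Also $P_1(t)=t$ on $[0,1]$, $P(0)=0$, and $P(1)=e_1:=(1,0,\dots,0)$.

Let $\Sigma_j$ be the diagonal matrix of the slopes of $P$ on $I_j$, and define
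$$Hu:=(u_1,\ u_1+u_2/3,\ \dots,\ u_1+u_k/3).$$
Then $He_1=(1,\dots,1)$ and $\|H^{-1}\|\le6$. Consider the equation
$$v(t)=P(j/N)+N^{-1}\Sigma_jHv(Nt-j),\qquad t\in I_j. \tag{8}$$
Its right-hand side preserves the class of $\frac32$-Lipschitz mappings with $v_1(t)=t$, $v(0)=0$ and $v(1)=e_1$. Indeed, the pieces agree with $P$ at their endpoints, and $1+\frac13\cdot\frac32=\frac32$. On this class it is a contraction in the uniform norm, with ratio at most $1/(3N)$. Let $v$ be its fixed point.

Every coordinate of $Hv$ has difference quotients in $[1/2,3/2]$. Consequently, on each interval of rank $i-1$, the function $v_i$ is monotone and
$$|v_i(t)-v_i(t')|\ge|t-t'|/2. \tag{9}$$
Since $v=P$ at the points $j/N$, the function $v_i$ maps each interval of rank $i$ onto an interval between consecutive points of
$$W_i:=\{0,R^{-i},2R^{-i},\dots,R^{1-i}\}.$$

*Step 2: a convex function.* Define
$$\Psi(u):=\frac1R\sum_{i=1}^k\sum_{a\in W_i}\max\{u_i-a,0\}.$$
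Its slopes in each coordinate lie in $[0,2]$. Fix $j$, and let $[0,1]=J_0\supset J_1\supset\dots\supset J_k=I_j$, where $J_i$ has rank $i$. The function $\Psi$ is affine on the box $\prod_iv_i(J_i)$, which contains $v(I_j)$. Denote its gradient there by $\gamma_j$, so that $\|\gamma_j\|\le2k$. We claim that
$$\Psi(v(t))-\Psi(v(t^*))-\langle\gamma_j,v(t)-v(t^*)\rangle\ge100k\eta\,d(t,I_j) \tag{10}$$
for $t\in[0,1]$ and $t^*\in I_j$.

Put $b:=\max_id(v_i(t),v_i(J_i))$. The slope of the $i$th summand of $\Psi$ jumps by $1/R$ at both ends of $v_i(J_i)$. Hence the left-hand side of (10) is at least $b/R$.

Let $t_i$ be the point of $J_i$ nearest to $t$, and put $d_i:=|t-t_i|$. Applying (9) on $J_{i-1}$, we get
$$d(t_{i-1},J_i)\le2\,d(v_i(t_{i-1}),v_i(J_i))\le2b+3d_{i-1}.$$
Thus $d_i\le4d_{i-1}+2b$. Since $d_0=0$, it follows that $d_k\le4^kb$. This proves (10), because $4^{-k}/R=100k\eta$.

*Step 3: the mappings $z$ and $\ell$.* The function $z_0(t):=\Psi(v(t))-t\Psi(e_1)$ vanishes at $0$ and $1$. It is $5k$-Lipschitz, because $0\le\Psi(e_1)\le2$. Extend it with period one, and set
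$$z(t):=\sum_{n=0}^\infty(\eta/N)^nz_0(N^nt).$$
Then $z-z_0$ is $10k\eta$-Lipschitz, and
$$z(t)=z_0(t)+(\eta/N)z(Nt-j),\qquad t\in I_j. \tag{11}$$

For $t'\in[0,1]$, put $j:=\min\{\lfloor Nt'\rfloor,N-1\}$. Since $6\eta\le1/2$, the contraction principle gives a unique bounded solution of
$$\ell(t')=\gamma_j-\Psi(e_1)e_1+\eta(H^{-1}\Sigma_j)^{\top}\ell(Nt'-j). \tag{12}$$
It satisfies $\|\ell(t')\|\le2(2k+2)\le8k$. Hence the last term of (12) has norm at most $48k\eta$.

*Step 4: the estimate.* Take $t,t'\in[0,1]$, let $j$ correspond to $t'$, and let $t^*$ be the point of $I_j$ nearest to $t$. Since $\Psi$ is affine on a box containing $v(I_j)$, equations (8), (11) and (12) give
$$\beta(t^*,t')=(\eta/N)\,\beta(Nt^*-j,Nt'-j).$$
By (10), the bounds in Step 3, and the Lipschitz constant $3/2$ of $v$,
$$\beta(t,t')-\beta(t^*,t')\ge(100-10-72)k\eta\,|t-t^*|\ge\eta|t-t^*|.$$
Therefore
$$\beta(t,t')\ge\eta|t-t^*|+(\eta/N)\,\beta(Nt^*-j,Nt'-j). \tag{13}$$

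The function $\beta$ is bounded, and (13) gives $\inf\beta\ge(\eta/N)\inf\beta$. Thus $\beta\ge0$, which implies the case $n=0$ of
$$\beta(t,t')\ge\eta^n\big(|t-t'|-N^{-n}\big),\qquad n\ge0. \tag{14}$$
If (14) holds for $n$, then (13) gives
$$\beta(t,t')\ge\eta|t-t^*|+\eta^{n+1}\big(|t^*-t'|-N^{-n-1}\big),$$
and so (14) holds for $n+1$.

Finally, for $h:=|t-t'|>0$, choose $n$ with $N^{-n}\le h/2<N^{1-n}$. Since $\eta\ge N^{-\alpha}$, inequality (14) yields $\beta(t,t')\ge N^{-\alpha}(h/2)^{1+\alpha}$. Property (b) of Definition 4.1 holds because the curve is Lipschitz. □

The use of weak\* condensation points in the next proof comes from Stegall [15].

**Proposition 4.3.** *If $E$ is not Asplund, then $\mathbb R\times E$ contains a $1$-configuration.*

**Proof.** Let $Y\subset E$ be a closed separable subspace with nonseparable dual. By the Hahn–Banach theorem, it suffices to work in $Y$.

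There is a bounded uncountable set $\mathcal N\subset Y^*$ whose points have mutual distances at least $5$. Bounded subsets of $Y^*$ are weak\* metrizable and separable. After deleting countably many points, we may therefore assume that every weak\* neighborhood of every point of $\mathcal N$ contains uncountably many points of $\mathcal N$. By total boundedness, only finitely many points of $\mathcal N$ are within distance $2$ of any given finite-dimensional subspace.

We construct points $s_i=(z_i,v_i)$ and functionals $\ell_i\in\mathcal N$, starting with $s_0=(1/2,0)$ and any $\ell_0$. Suppose that those with indices at most $n$ have been chosen. Given $i\le n$ and a rational $r\in(0,1-z_i)$, choose $\ell_{n+1}\in\mathcal N$ with
$$d(\ell_{n+1},\operatorname{span}\{\ell_0,\dots,\ell_n\})>2,\qquad|\langle\ell_{n+1}-\ell_i,v_j-v_i\rangle|\le r/2\quad(j\le n).$$
The distance on the left equals the norm of the restriction of $\ell_{n+1}$ to $\bigcap_{j\le n}\ker\ell_j$. Hence this intersection contains a vector $u$ with $\|u\|\le1$ and $\langle\ell_{n+1},u\rangle=2$. Put
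$$s_{n+1}:=s_i+r(1,u).$$
Order the steps so that every admissible pair $(i,r)$ is eventually treated.

We have $\|s_{n+1}-s_i\|=r$ and, for $j\le n$,
$$\beta(s_{n+1},s_j)=\beta(s_i,s_j)+r,\qquad\beta(s_j,s_{n+1})\ge\beta(s_j,s_i)+r/2.$$
Induction and the triangle inequality show that
$$\beta(x,s)\ge\|x-s\|/2 \tag{15}$$
for all constructed points. These points form a bounded set, because $\|v_i\|\le z_i-1/2<1/2$.

Let $\Gamma$ be their closure, and put $\tau(s):=z_s$. For each new point $s\in\Gamma$, choose $s_{i_n}\to s$ such that $\ell_{i_n}$ converges weak\*, and let $\ell_s$ be the limit. Inequality (15) passes to the limit, which proves (a).

For (b), let $x\in\Gamma$, $p<1$ and $h:=p-z_x>0$. Choose $s_i$ with $\|s_i-x\|<h$, and a rational $r$ with
$$0<p-z_i\le r<\min\{2h,1-z_i\}.$$
The point $s$ constructed from $(i,r)$ satisfies $z_s\ge p$ and $\|s-x\|\le3h$. □

Combining Propositions 4.1–4.3 with Section 3, we obtain the main result.

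**Theorem 4.1.**

(i) *Let $m\ge2$ and $0<\theta<1-1/m$. There is a VOP with $C=\mathbb R^m_+$, a compact set $K\subset\mathbb R^{m+2}$, an objective $\varphi(x,p)=(A_0+pA_1)x$ and convex images $\varphi(K,p)$, which satisfies* (H1)–(H4), *(2) and $(R_\theta)$ at a point where $S$ moves.*

(ii) *For each $m\ge1$, consider the VOPs with $m$ criteria and a fixed feasible set that satisfy* (H1), (H2) *and* (H4). *The supremum of the orders $\theta$ for which $(R_\theta)$ can hold at a point where $S$ moves is $\theta_m$.*

(iii) *A Banach space $X$ is Asplund if and only if $(R_1)$ implies local constancy of $S$ for every VOP on $X$ that has a fixed closed feasible set and satisfies* (H1)–(H3), *with arbitrary $Z$ and $C$.*

**Proof.** For (i), apply Propositions 4.2 and 4.1 with $k=m-1$ and $\alpha=1/\theta-1>1/k$, and change coordinates in $Z$.

Part (ii) follows from Theorem 3.2, part (i), and the case $n=1$ of Example 4.2 below.

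One implication in (iii) is Theorem 3.1. If $X$ is not Asplund, it is isomorphic to $\mathbb R\times E\times\mathbb R^2$, where $E$ is a closed subspace of codimension three and is not Asplund. Propositions 4.3 and 4.1 then give a counterexample. □

**Remark 4.1.** The supremum in (ii) is attained for $m\le2$. For $m\ge3$, we do not decide whether it is attained, or whether it becomes smaller when $K$ is required to be convex and $\varphi(\cdot,p)$ to be $C$-convex.

We close with three examples. In each, $X=\Lambda=\mathbb R$, $K=[-1,1]$ and $\hat p=\hat x=0$. In the first two, $Z=\mathbb R$, $C=\mathbb R_+$ and $e=1$.

**Example 4.1.** Let $f(x,y,p):=(x-p)(y-x)$. For $|p|<1$,
$$S(p)=\{p\},\qquad g(p,x)\ge(1-|x|)\,|x-p|.$$
Thus $(R_1)$ holds with every $\mu>1$. Since $K_r=K$ and $\nabla_xf(0,y,0)=y$, we have $\delta=1$. The constant $1$ in Theorem 3.1 is therefore best possible.

**Example 4.2.** For an integer $n\ge1$, let
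$$f(x,y,p):=(x-p)(y-x)+\frac{(y-x)^{2n}}{2n}.$$
Here $\delta=0$. Near $(0,0)$, the graph of $S$ is the diagonal and
$$g(p,x)=\Big(1-\frac1{2n}\Big)|x-p|^{2n/(2n-1)}.$$
So $S$ moves, although $(R_\theta)$ holds with $\theta=1-1/(2n)$. For general convex equilibrium problems with $\delta=0$, no order below one forces constancy.

For $n=1$, this is the minimization of $(x-p)^2/2$. Repeating the criterion $m$ times gives a moving VOP with $\theta=1/2$ for every $m$.

**Example 4.3.** Let $C=\mathbb R^2_+$ and $\varphi(x,p):=((x-p)^2,-x)$. For $|p|<1$,
$$S(p)=[p,1],\qquad V(p,x)=\varphi([p,1],p)-\varphi(x,p).$$
The second coordinate shows that $d(x,S(p))\le d(0,V(p,x))$. Thus (1) holds and $S$ moves, so $(R_1)$ fails by Theorem 3.1. The minicompleteness condition (2) is therefore needed to transfer our conclusions from $g$ to the set-valued gap function $V$.
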